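\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Interval-Dismantling to Arbitrary Sublattices of a Finite Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interval-Dismantling to Arbitrary Sublattices}
\institute{}
\maketitle

\begin{abstract}
Felde and Koyda showed that an interval whose endpoints satisfy two primeness conditions can be deleted from a finite concept lattice by deleting part of the formal context.
Even when iterated, this operation does not reach all sublattices.
We extend their theorem to families of intervals and prove that the extension reaches every sublattice of every finite lattice, with at most $rs$ intervals in each step.
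Here $r$ and $s$ are the largest numbers of supremum-irreducible and of infimum-irreducible elements in a strong component of the arrow graph.
The bound is attained for all $r$ and $s$.
In particular, the complement of a maximal sublattice is a union of at most $rs$ intervals, which was known for bounded lattices, where $r=s=1$.
With $w=\min\{r,s\}$, we list the maximal closed subrelations of a finite context in time $2^{O(w^2)}$ times a polynomial in its size, and we show that this exponent is optimal up to a constant factor.

\keywords{Formal Concept Analysis \and Dismantling \and Closed Subrelations \and Maximal Sublattices \and Arrow Relations}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classically, a finite lattice is dismantled one doubly irreducible element at a time~\cite{kelly}.
In Formal Concept Analysis (FCA) such a step amounts to erasing one cross of a clarified context~\cite[Prop.~53]{fca}.
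Felde and Koyda~\cite{fk} replaced the element by an interval $S=[u,v]$ in which $u$ is supremum-prime below $v$ and $v$ is infimum-prime above $u$.
Their main theorem states that the concepts outside $S$ are exactly the concepts of a context $\K_S$ obtained by erasing part of the given context $\K$.
They also proved that iterated removal of such intervals, keeping top and bottom, leads to a unique core.
They observed that some sublattices cannot be obtained by removing a set of such intervals, and that some lattices have no such interval avoiding top and bottom.

Which sublattices can be reached is closely related to the shape of the complements of maximal sublattices.
Rival~\cite{rival1,rival2} showed that the complement of a sublattice of a finite lattice is a union of intervals with irreducible endpoints.
This does not tell how many of these intervals have to be removed simultaneously.
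One at a time is enough in distributive lattices~\cite{ckt,rival1} and, by a theorem of Adams, Freese, Nation and Schmid~\cite[Thm.~7]{afns}, in bounded lattices (bounded homomorphic images of free lattices).
Adaricheva, Mata, Silberger and Zamojska-Dzienio~\cite{amsz} proved that the complement of a maximal sublattice of a convex geometry of convex dimension two is a union of at most two intervals, and that no constant works for all convex geometries.
On the context side, sublattices are described by closed subrelations~\cite{wille} and closed subcontexts~\cite{ks}.
Kauer and Krupka~\cite{kk} compute the closed subrelation generated by a given set of concepts.

In this paper we give a dismantling theorem that reaches all sublattices of all finite lattices and bounds the size of each step.
We first transfer the primeness conditions to a \emph{family} of intervals.
The resulting conditions can be tested in polynomial time, and they are necessary and sufficient for the corresponding deletions in the context to remove exactly the union of the family (Theorem~\ref{thm:context}).
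For a single interval this contains the theorem of Felde and Koyda.

Our main result is Theorem~\ref{thm:main}.
Suppose that the directed graph of the arrow relations has $c$ strong components, each with at most $r$ supremum-irreducible and $s$ infimum-irreducible elements.
Then every sublattice is obtained by removing at most $(c+1)^2$ such families, each with at most $rs$ intervals.
The steps are indexed by pairs of components, in an order that does not depend on the sublattice.
The bound $rs$ is attained for all $r$ and $s$, and the square of any finite lattice requires steps with at least $\max\{r,s\}$ intervals.
The case $r=s=1$ gives the theorem of Adams et al., which suggested the use of the arrow graph.

Finally, we count and list maximal sublattices.
Their number is not polynomially bounded in the size of the lattice~\cite{afns}.
We show that at most $c^2(2^{w^2}-1)$ of them contain top and bottom, where $w=\min\{r,s\}$, and that these can be found without computing the concept lattice (Theorem~\ref{thm:algo}).
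The running time is polynomial for fixed $w$, in particular if the concept lattice is lower bounded or upper bounded.
The exponent $w^2$ cannot be replaced by $o(w^2)$.

Section~\ref{sec:basics} fixes the notation.
Section~\ref{sec:families} introduces dismantling families, and Section~\ref{sec:arrow} contains the main theorem and its sharpness.
Section~\ref{sec:context} is devoted to counting and algorithms, and Section~\ref{sec:conclusion} concludes.

\section{Basics}
\label{sec:basics}

We use the terminology of~\cite{fca}.
All lattices and contexts are finite.
A lattice $L$ has a least element $\bot$ and a greatest element $\top$.
We write $[x,y]=\{z\in L\mid x\le z\le y\}$ and call this set an \emph{interval} if $x\le y$.
Further, $(v]=[\bot,v]$ and $[u)=[u,\top]$.
An element $u$ is \emph{supremum-prime} if $u\le x\vee y$ implies $u\le x$ or $u\le y$; \emph{infimum-prime} is the dual notion.

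A \emph{sublattice} is a nonempty subset closed under $\vee$ and $\wedge$.
It is \emph{complete} if it contains $\bot$ and $\top$.
``Maximal'' always means maximal among the proper sublattices, or subrelations, under consideration.
If $V$ is a sublattice, then $[x,y]\cap V$ is empty or an interval of $V$.

A \emph{supremum-irreducible} element $p$ has exactly one lower neighbor $p_*$, and an \emph{infimum-irreducible} element $q$ has exactly one upper neighbor $q^*$.
For such elements the \emph{arrow relations} are
\[
 p\swarrow q \iff p\not\le q \text{ and } p_*\le q,
 \qquad
 p\nearrow q \iff p\not\le q \text{ and } p\le q^*.
\]
If $x\not\le q$, then every minimal $p\le x$ with $p\not\le q$ is supremum-irreducible and satisfies $p\swarrow q$.
Dually, if $p\not\le y$, then $p\nearrow q$ for some infimum-irreducible $q\ge y$.

For a formal context $\K=(G,M,I)$ we denote the concept lattice by $\BB(\K)$, the object concepts by $\gamma g$ and the attribute concepts by $\mu m$.
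A concept $(A,B)$ lies in $[\gamma g,\mu m]$ if and only if $g\in A$ and $m\in B$.
Each concept is the supremum of the object concepts below it and the infimum of the attribute concepts above it.
Irreducible concepts and their arrow relations can be computed from $\K$ in polynomial time.

A context $(H,N,J)$ with $H\subseteq G$, $N\subseteq M$ and $J\subseteq I\cap(H\times N)$ is a \emph{closed subcontext} if all its concepts are concepts of $\K$.
If $H=G$ and $N=M$, then $J$ is a \emph{closed subrelation}.
For $S\subseteq\BB(\K)$ the \emph{$S$-removed context} of~\cite{fk} is
\[
 \K_S=\Bigl(\bigcup A,\ \bigcup B,\ \bigcup A\times B\Bigr),
\]
where the unions run over all $(A,B)\in\BB(\K)\setminus S$.
We use two known facts.

\begin{proposition}[\cite{wille}, {\cite[Thm.~1]{ks}}]
\label{prop:closed}
The concepts of a closed subcontext form a sublattice of $\BB(\K)$.
Conversely, if $\BB(\K)\setminus S$ is a sublattice, then it is the set of concepts of $\K_S$.
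This gives an order isomorphism between the closed subrelations and the complete sublattices, both ordered by inclusion.
\end{proposition}

The second fact is the argument behind Rival's result~\cite{rival1,rival2}.

\begin{lemma}
\label{lem:rival}
Let $T$ be a sublattice of $L$ and let $X,Y\subseteq L$ be nonempty.
If $[x,y]$ meets $T$ for all $x\in X$ and $y\in Y$, then $[\bigvee X,\bigwedge Y]$ meets $T$.
\end{lemma}
\begin{proof}
Choose $t_{xy}\in[x,y]\cap T$ and take $\bigvee_{x\in X}\bigwedge_{y\in Y}t_{xy}$. \qed
\end{proof}

\section{Dismantling Families for a Lattice}
\label{sec:families}

Let $\F$ be a set of intervals of $L$.
We call an interval \emph{covered} (by $\F$) if it is contained in a single member of $\F$.
For $u,v\in L$ put
\[
 D_v=\{x\le v\mid [x,v]\text{ is not covered}\},\quad
 E_u=\{y\ge u\mid [u,y]\text{ is not covered}\}.
\]

\begin{definition}
\label{def:family}
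Let $S=\bigcup\F$.
The family $\F$ is \emph{quasi-dismantling} for $L$ if $S\ne L$ and every $[u,v]\in\F$ satisfies
\begin{description}
\item[\rm(D1)] $D_v=\emptyset$ or $\bigvee D_v\notin S$,
\item[\rm(D2)] $E_u=\emptyset$ or $\bigwedge E_u\notin S$.
\end{description}
It is \emph{dismantling} if moreover $\bot,\top\notin S$.
\end{definition}

For $\F=\{[u,v]\}$ we have $D_v=\{x\le v\mid u\not\le x\}$.
Hence (D1) says that $u$ is supremum-prime in $(v]$, and (D2) says that $v$ is infimum-prime in $[u)$.
So the one-member families are the (quasi-)dismantling intervals of~\cite{fk}, except that we exclude the interval $L$, which leaves nothing behind.
The conditions are also akin to the criterion for closed subrelations in~\cite[Sect.~3.3]{fca}.

\begin{lemma}
\label{lem:char}
Let $T=L\setminus\bigcup\F$.
Then $\F$ is quasi-dismantling if and only if $T$ is a sublattice and every interval that is not covered meets $T$.
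\end{lemma}
\begin{proof}
``$\Leftarrow$'':
Let $D_v\neq\emptyset$.
For each $x\in D_v$ choose $t_x\in[x,v]\cap T$.
Since $t_x\in T$, we have $t_x\in D_v$.
Thus $\bigvee D_v=\bigvee_x t_x\in T$.
Condition (D2) is dual.

``$\Rightarrow$'':
By (D1),
\begin{equation}
\label{eq:prime}
 [a,b]\in\F \text{ and } \emptyset\ne X\subseteq D_b
 \quad\text{imply}\quad \textstyle\bigvee X\notin[a,b],
\end{equation}
because otherwise $a\le\bigvee X\le\bigvee D_b\le b$.
Every element of $T$ below $b$ belongs to $D_b$.
Hence $T$ is closed under $\vee$, and dually under $\wedge$.

Suppose that $[x,y]$ is not covered.
For each $[u,v]\in\F$ with $u\le x$ we have $y\in E_u$, so $e_u=\bigwedge E_u$ lies in $[u,y]\cap T$ by (D2).
Let $z$ be the supremum of $x$ and all these $e_u$.
Then $z\in[x,y]$.
Assume that $z\in[a,b]\in\F$.
All the $e_u$ belong to $D_b$, so~\eqref{eq:prime} gives $x\notin D_b$.
As $x\le b$, this means that $[x,b]\subseteq[u,v]$ for some $[u,v]\in\F$.
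But then $u\le e_u\le z\le b\le v$, contrary to $e_u\in T$.
Therefore $z\in T$. \qed
\end{proof}

In a context we erase whatever is covered.

\begin{definition}
For a set $\F$ of intervals of $\BB(\K)$ let $\K_\F=(G_\F,M_\F,I_\F)$, where
\begin{align*}
 G_\F&=\{g\in G\mid [\gamma g,\top]\text{ is not covered}\},\\
 M_\F&=\{m\in M\mid [\bot,\mu m]\text{ is not covered}\},\\
 I_\F&=\{(g,m)\in I\mid [\gamma g,\mu m]\text{ is not covered}\}.
\end{align*}
\end{definition}

Note that $I_\F\subseteq G_\F\times M_\F$.
Each member $[u,v]$ erases one rectangle of crosses, namely the pairs $(g,m)\in I$ with $u\le\gamma g$ and $\mu m\le v$.

\begin{theorem}
\label{thm:context}
Let $\K$ be a finite context and $\F$ a set of intervals of $\BB(\K)$ with union $S$.
Then $\F$ is quasi-dismantling if and only if
\[
 \BB(\K)\setminus S=\BB(\K_\F).
\]
In this case $\K_\F=\K_S$.
Given $\K$ and the endpoints of the intervals, one can compute $\K_\F$ and test whether $\F$ is (quasi-)dismantling in polynomial time.
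\end{theorem}
\begin{proof}
Put $T=\BB(\K)\setminus S$.

``$\Rightarrow$'':
By Lemma~\ref{lem:char}, $T$ is a sublattice, and an interval meets $T$ if and only if it is not covered.
Applied to the intervals $[\gamma g,\top]$, $[\bot,\mu m]$ and $[\gamma g,\mu m]$, this gives $\K_\F=\K_S$.
Now use Proposition~\ref{prop:closed}.

``$\Leftarrow$'':
Here $\K_\F$ is a closed subcontext, so $T$ is a sublattice.
Let $[x,y]$ be an interval that is not covered.
Let $X$ consist of $\bot$ and the object concepts below $x$, and $Y$ of $\top$ and the attribute concepts above $y$.
No interval $[p,q]$ with $p\in X$ and $q\in Y$ is covered.
Every object, attribute and cross of $\K_\F$ occurs in a concept of $\K_\F$, and $T\neq\emptyset$.
So all these intervals meet $T$.
By Lemma~\ref{lem:rival} so does $[x,y]$, and Lemma~\ref{lem:char} applies.

Whether an interval is covered is decided by comparing extents, and $S\ne\BB(\K)$ can be tested as follows.
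The set $D_v$ is closed downwards.
Hence it is nonempty if and only if it contains $\bot$, and its supremum is that of the object concepts in it.
The dual holds for $E_u$, so (D1) and (D2) can be tested.
If they hold and some $D_v$ or $E_u$ with $[u,v]\in\F$ is nonempty, then $S\ne\BB(\K)$.
If all these sets are empty and $[u,v]\in\F$, then $[\bot,v]$ lies in a member $[\bot,v']$, and $E_\bot=\emptyset$ shows that $[\bot,\top]$ is covered.
Thus, given (D1) and (D2), we have $S\neq\BB(\K)$ if and only if $[\bot,\top]\notin\F$. \qed
\end{proof}

For $|\F|=1$ the direction ``$\Rightarrow$'' is Theorem~1 of~\cite{fk}.
In the converse it is not enough to assume that $\K_S$ is closed, contrary to one direction of~\cite[Lemma~2]{fk}.
For instance, let $\K=(\{1,2,3\},\{1,2,3\},\ne)$ and let $S$ consist of one atom.
Then $\K_S=\K$, although $S$ is not quasi-dismantling.

\begin{example}
\label{ex:small}
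The following context has ten concepts.
\[
\begin{array}{c|cccc}
   & a & b & c & d\\\hline
 1 & \times & & & \times\\
 2 & & \times & & \otimes\\
 3 & & & \times & \otimes\\
 4 & \times & \times & \times &
\end{array}
\]
The family $\F=\{[\gamma2,\mu d],[\gamma3,\mu d]\}$ is dismantling, because $\bigvee D_{\mu d}=\gamma1$, $\bigwedge E_{\gamma2}=\mu b$ and $\bigwedge E_{\gamma3}=\mu c$.
It erases the two circled crosses and removes $S=\{\gamma2,\gamma3,\mu d\}$.
Any element of $S$ generates all of $S$ together with $\gamma 1$, $\mu b$ and $\mu c$.
So the remaining sublattice is maximal.
Since $S$ is not an interval, no sequence of single intervals leads to it.
\end{example}

\section{Dismantling Along the Arrow Graph}
\label{sec:arrow}

The vertex set of the \emph{arrow graph} of $L$ is the disjoint union of the supremum-irreducible and the infimum-irreducible elements.
There is an edge from $p$ to $q$ if $p\nearrow q$, and an edge from $q$ to $p$ if $p\swarrow q$.
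Its strong components are familiar from the description of congruences~\cite{fca,fjn}.
We number them $C_1,\dots,C_c$ in such a way that no edge leads to a component with a larger index.

\begin{definition}
For $1\le i\le c$ let $P_i$ be the set of supremum-irreducible vertices and $Q_i$ the set of infimum-irreducible vertices of $C_i$.
Let $P_0=\{\bot\}$ and $Q_0=\{\top\}$, and put
\[
 r(L)=\max_{0\le i\le c}|P_i|,\qquad s(L)=\max_{0\le i\le c}|Q_i|.
\]
\end{definition}

Each vertex takes part in a double arrow, so all $P_i$ and $Q_i$ are nonempty.
Paths of length two between distinct supremum-irreducible elements give the join dependency relation.
By Day's characterization~\cite{day,fjn}, $L$ is therefore lower bounded if and only if $r(L)=1$, and upper bounded if and only if $s(L)=1$.
It is bounded if both hold.

Write $P_{\le i}=P_0\cup\dots\cup P_i$ and $Q_{\le k}=Q_0\cup\dots\cup Q_k$, and define
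\[
 \beta_i(x)=\bigvee\{p\in P_{\le i}\mid p\le x\},\qquad
 \alpha_k(x)=\bigwedge\{q\in Q_{\le k}\mid x\le q\}.
\]
These maps are monotone, and $\beta_i(x)\le x\le\alpha_k(x)$.
The next lemma is a standard property of arrow-closed subcontexts; we include the proof.

\begin{lemma}
\label{lem:arrow}
Let $0\le i\le c$ and $x,y\in L$.
\begin{enumerate}
\item[\rm(a)] If $q\in Q_{\le i}$ and $x\not\le q$, there is $p\in P_{\le i}$ with $p\le x$ and $p\not\le q$.
\item[\rm(b)] If $p\in P_{\le i}$ and $p\not\le y$, there is $q\in Q_{\le i}$ with $y\le q$ and $p\not\le q$.
\item[\rm(c)] $\beta_i(x\vee y)=\beta_i(x)\vee\beta_i(y)$ and $\alpha_i(x\wedge y)=\alpha_i(x)\wedge\alpha_i(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $q\neq\top$, so there is $p\le x$ with $p\swarrow q$.
The edge from $q$ to $p$ shows that $p\in P_{\le i}$.
Statement (b) is dual.

For (c), assume that some $p\in P_{\le i}$ is below $x\vee y$ but not below $\beta_i(x)\vee\beta_i(y)$.
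By (b) there is $q\in Q_{\le i}$ above $\beta_i(x)\vee\beta_i(y)$ with $p\not\le q$.
Then, say, $x\not\le q$.
By (a) there is $p'\in P_{\le i}$ with $p'\le x$ and $p'\not\le q$.
This contradicts $p'\le\beta_i(x)\le q$.
The second equation is dual. \qed
\end{proof}

We can now dismantle to any prescribed sublattice $T$.
The main case is $U=L$; the freedom to start from $U$ is used in Section~\ref{sec:context}.

\begin{theorem}
\label{thm:main}
Let $T\subseteq U$ be sublattices of a finite lattice $L$.
For $0\le i,k\le c$ let
\[
 R_{ik}=\{(p,q)\in P_i\times Q_k\mid p\le q,\ [p,q]\cap T=\emptyset\}.
\]
Start with $V=U$ and run through the pairs $(i,k)$ in lexicographic order.
At the pair $(i,k)$ form
\[
 \F_{ik}=\{[p,q]\cap V\mid (p,q)\in R_{ik}\}\setminus\{\emptyset\}
\]
and replace $V$ by $V\setminus\bigcup\F_{ik}$.
Then:
\begin{enumerate}
\item[\rm(a)] Every $V$ is a sublattice of $L$, and the last one is $T$.
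\item[\rm(b)] Every $\F_{ik}$ is quasi-dismantling for the current lattice $V$ and has at most $|P_i|\,|Q_k|\le r(L)\,s(L)$ members.
\item[\rm(c)] If $T$ is complete, every $\F_{ik}$ is dismantling, and it is empty if $i=0$ or $k=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
No element of $T$ is ever removed.
Consider the step $(i,k)$ and assume inductively that the current $V$ is a sublattice.
Then the members of $\F_{ik}$ are intervals of $V$.
Write $\beta=\beta_i$, $\alpha=\alpha_k$ and $V'=V\setminus\bigcup\F_{ik}$.
We claim that for $x\le y$ in $V$
\begin{equation}
\label{eq:key}
 [x,y]\cap V\text{ is covered by }\F_{ik}
 \iff [\beta(x),\alpha(y)]\cap T=\emptyset .
\end{equation}
If the left side holds, then $p\le x$ and $y\le q$ for some $(p,q)\in R_{ik}$.
Hence $[\beta(x),\alpha(y)]\subseteq[p,q]$, which misses $T$.

Conversely, suppose that the right side holds.
Apply Lemma~\ref{lem:rival} to the sets $P_{\le i}\cap(x]$ and $Q_{\le k}\cap[y)$, which contain $\bot$ and $\top$, respectively.
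We obtain $(p,q)\in R_{i'k'}$ with $p\le x$, $y\le q$, $i'\le i$ and $k'\le k$.
If $(i',k')\ne(i,k)$, then the step $(i',k')$ has already taken place and has removed $x$.
So $(i',k')=(i,k)$, and~\eqref{eq:key} follows.

Taking $x=y$ in~\eqref{eq:key} gives
\[
 V'=\{x\in V\mid \beta(x)\le t\le\alpha(x)\text{ for some }t\in T\}.
\]
Let $x,x'\in V'$, with witnesses $t,t'\in T$.
By Lemma~\ref{lem:arrow}(c) and monotonicity,
\begin{align*}
 \beta(x\vee x')=\beta(x)\vee\beta(x')&\le t\vee t'\le\alpha(x\vee x'),\\
 \beta(x\wedge x')&\le t\wedge t'\le\alpha(x)\wedge\alpha(x')=\alpha(x\wedge x').
\end{align*}
Thus $V'$ is a sublattice.

Next let $x\le y$ in $V$ be such that $[x,y]\cap V$ is not covered.
By~\eqref{eq:key} there is $t\in T$ with $\beta(x)\le t\le\alpha(y)$.
The element $z=(x\vee t)\wedge y$ lies in $[x,y]\cap V$, and
\[
 \beta(z)\le\beta(x)\vee\beta(t)\le t\le\alpha(x\vee t)\wedge\alpha(y)=\alpha(z).
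\]
So $z\in V'$.
By Lemma~\ref{lem:char}, $\F_{ik}$ is quasi-dismantling for $V$.
The bound on its size is clear.

Since $\beta_c$ and $\alpha_c$ are the identity, the above description of $V'$ shows that the step $(c,c)$ leaves exactly $T$.
Finally, (c) holds because a complete $T$ contains $\bot$ and $\top$. \qed
\end{proof}

Together with Theorem~\ref{thm:context}, this shows that every closed subrelation of a finite context arises in at most $c^2$ rounds.
Each round erases at most $r(L)\,s(L)$ rectangles and leaves a closed subrelation.

\begin{corollary}
\label{cor:max}
Let $T$ be a maximal sublattice of a sublattice $U$ of $L$, and let $(i,k)$ be the first pair with $\F_{ik}\ne\emptyset$.
Then $U\setminus T=\bigcup\F_{ik}$.
In particular, the complement of a maximal sublattice of $L$ is a union of at most $r(L)\,s(L)$ intervals, whose lower endpoints lie in one set $P_i$ and whose upper endpoints lie in one set $Q_k$.
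\end{corollary}
\begin{proof}
The step $(i,k)$ produces a proper sublattice of $U$ that contains $T$. \qed
\end{proof}

For bounded lattices the complement is thus a single interval, which is the result of~\cite{afns}.

The bound cannot be improved, even if the conditions on the family are dropped.
For $d\geq 1$, call the passage from a sublattice $V$ to a sublattice $V'\subseteq V$ a \emph{$d$-step} if $V\setminus V'$ is a union of at most $d$ intervals of $V$.

We need two simple observations.
Dualizing a lattice exchanges $r$ and $s$.
In a product $L_1\times L_2$ the irreducible elements are of the forms $(p,\bot)$, $(\bot,p)$, $(q,\top)$ and $(\top,q)$, and the arrow graph is the disjoint union of those of the factors.
So $r$ and $s$ of a product are the maxima over the factors.

\begin{proposition}
\label{prop:sharp}
For all $r,s\ge1$ there is a lattice $L$ with $r(L)=r$ and $s(L)=s$ that has a complete sublattice which cannot be reached from $L$ by $d$-steps with $d<rs$.
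\end{proposition}
\begin{proof}
For $n\ge1$ let $L_n$ be the lattice of all subsets of $\{0,1,\dots,n\}$ other than $\{0\}$.
Its supremum-irreducible elements are $\{i\}$ and $\{0,i\}$ for $1\le i\le n$.
For $n\ge2$ its infimum-irreducible elements are the complements $q_i$ of the points $i=0,\dots,n$.
There are double arrows between $\{i\}$ and $q_i$ and between $\{0,i\}$ and $q_0$.
The only further arrows are $\{0,i\}\nearrow q_i$.
Hence $r(L_n)=n$ and $s(L_n)=1$.
This also holds for the chain $L_1$.

Let $L=L_r\times L_s^{\mathrm{dual}}$, so that $r(L)=r$ and $s(L)=s$.
In the first factor, $m=\{1,\dots,r\}$ is a coatom.
The elements $x_i=\{0,i\}$, $1\le i\le r$, are not below $m$, but the infimum of any two of them is.
Dually, the second factor has an atom $a$ and elements $y_1,\dots,y_s$ that are not above $a$, while the supremum of any two of them is.
Put
\[
 T=\{(x,y)\in L\mid x\le m\text{ or }y\ge a\}.
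\]
As the union of an ideal and a filter, $T$ is a complete sublattice.
It is maximal.
Indeed, if $(x,y)\notin T$, then $\bigl((x,y)\vee(m,\bot)\bigr)\wedge(\top,a)=(\top,\bot)$.
An arbitrary $(x',y')$ equals $\bigl((\top,\bot)\wedge(x',\top)\bigr)\vee(\bot,y')$, and $(x',\top),(\bot,y')\in T$.

So $T$ has to be reached in one step.
The $rs$ elements $(x_i,y_j)$ lie outside $T$, and any two of them have their infimum or their supremum in $T$.
Hence no interval disjoint from $T$ contains two of them. \qed
\end{proof}

Large components force large steps in every lattice, once we pass to its square, which has the same parameters.

\begin{proposition}
\label{prop:square}
If the diagonal $\Delta=\{(x,x)\mid x\in L\}$ can be reached from $L\times L$ by $d$-steps, then $d\ge\max\{r(L),s(L)\}$.
\end{proposition}
\begin{proof}
Assign to the vertices of the arrow graph the pairs $\pi(p)=(p_*,p)$ and $\pi(q)=(q,q^*)$.
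We have
\begin{align*}
 \pi(p)&=\bigl(\pi(q)\wedge(p,p)\bigr)\vee(p_*,p_*) &&\text{if } p\nearrow q,\\
 \pi(q)&=\bigl(\pi(p)\vee(q,q)\bigr)\wedge(q^*,q^*) &&\text{if } p\swarrow q.
\end{align*}
So a sublattice containing $\Delta$ contains all or none of $\pi(C_i)$, and the whole of $\pi(C_i)$ disappears in a single step.
Let $p,p'\in P_i$ be distinct, say $p\not\le p'$.
Then $\pi(p)\wedge\pi(p')\le(p_*,p_*)\le\pi(p)$.
An interval of the current lattice containing $\pi(p)$ and $\pi(p')$ would therefore meet $\Delta$.
Thus the step uses at least $|P_i|$ intervals, and dually at least $|Q_i|$. \qed
\end{proof}

If the allowed steps are too small to reach $T$, there is still a unique best approximation.
For $d=1$ and $T=\{\bot,\top\}$ it is the DI-core of~\cite[Thm.~2]{fk}.
As in that paper, the proof restricts steps to a sublattice.

\begin{proposition}
\label{prop:core}
Let $T$ be a sublattice of $L$ and $d\ge1$.
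Among the sublattices that contain $T$ and can be reached from $L$ by $d$-steps, exactly one admits no further proper $d$-step keeping $T$.
It is contained in all the others, and it equals $T$ if $d\ge r(L)\,s(L)$.
\end{proposition}
\begin{proof}
By finiteness such a terminal sublattice $W$ exists.
Let $L=V_0\supseteq\dots\supseteq V_\ell\supseteq T$ be any sequence of $d$-steps.
If $W\subseteq V_j$, then passing from $W$ to $W\cap V_{j+1}$ is a $d$-step keeping $T$, so $W\subseteq V_{j+1}$.
By induction $W\subseteq V_\ell$.
This gives the containment and hence uniqueness.
The last assertion follows from Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Dismantling in the Formal Context}
\label{sec:context}

Let $L=\BB(\K)$ with $\K=(G,M,I)$, and put $r=r(L)$, $s=s(L)$ and $w=\min\{r,s\}$.
Note that $c\le\min\{|G|,|M|\}$.
By Corollary~\ref{cor:max}, a maximal complete sublattice is determined by a pair $(i,k)$ and one of up to $2^{rs}$ subsets of $P_i\times Q_k$.
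There is a shorter description, which involves only one kind of irreducible elements.

\begin{lemma}
\label{lem:code}
Let $T\subsetneq U$ be complete sublattices of $L$, and let $(i,k)$ be the first pair with $\F_{ik}\neq\emptyset$ in Theorem~\ref{thm:main}.
There are nonempty relations $Z\subseteq P_i\times P_k$ and $Z'\subseteq Q_i\times Q_k$ such that, for all $(p,q)\in P_i\times Q_k$ with $[p,q]\cap U\ne\emptyset$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $(p,q)\in R_{ik}$;
\item[\rm(ii)] $h\not\le q$ for some $h$ with $(p,h)\in Z$;
\item[\rm(iii)] $p\not\le n$ for some $n$ with $(n,q)\in Z'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:main}(c), $i,k\ge1$.
Let $\overline p$ be the least element of $T$ above $p$, and put $Z=\{(p,h)\in P_i\times P_k\mid h\le\overline p\}$.
Condition (i) means that $\overline p\not\le q$, so (ii) implies (i).

Conversely, let $\overline p\not\le q$.
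Lemma~\ref{lem:arrow}(a) gives $h\in P_{\le k}$ with $h\le\overline p$ and $h\not\le q$.
We show that $h\in P_k$.
Assume that $h\in P_{\le k-1}$, and pick $x\in[p,q]\cap U$.
Then $h\not\le x$.
By Lemma~\ref{lem:arrow}(b) there is $q'\in Q_{\le k-1}$ with $x\le q'$ and $h\not\le q'$.
Hence $\overline p\not\le q'$, so $(p,q')\in R_{ik'}$ for some $k'<k$.
As $x\in[p,q']\cap U$, this contradicts the choice of $(i,k)$.

Dually, let $\underline q$ be the greatest element of $T$ below $q$, and put $Z'=\{(n,q)\in Q_i\times Q_k\mid \underline q\le n\}$.
The dual argument, with the earlier pairs $(i',k)$ for $i'<i$, shows that (i) and (iii) are equivalent.
Both relations are nonempty because $\F_{ik}$ is. \qed
\end{proof}

To work in the context, choose objects $g_p$ and attributes $m_q$ with $\gamma g_p=p$ and $\mu m_q=q$ for the irreducible concepts $p$ and $q$.
Let $J$ be a closed subrelation and $U=\BB(G,M,J)$.
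Then $[p,q]\cap U$ is nonempty if and only if $(g_p,m_q)\in J$.
In that case it is the interval of $U$ from the object concept of $g_p$ to the attribute concept of $m_q$, both taken in $(G,M,J)$.
Algorithm~\ref{alg:max} tries all relations $Z$ from Lemma~\ref{lem:code}.
If $s<r$, we transpose the context first.

\begin{algorithm}[t]
\LinesNumbered
\DontPrintSemicolon
\KwIn{A context $\K=(G,M,I)$ with $r\le s$ and a closed subrelation $J\subseteq I$}
\KwResult{The maximal closed subrelations of $(G,M,J)$}
compute the sets $P_i$ and $Q_i$ from the arrow relations of $\K$\;
$\mathcal{J}=\emptyset$\;
\For{$i,k\in\{1,\dots,c\}$ and $\emptyset\ne Z\subseteq P_i\times P_k$}{
  $R=\{(p,q)\in P_i\times Q_k\mid (g_p,m_q)\in J,\ \exists h\colon (p,h)\in Z,\ h\not\le q\}$\;
  $\F=\{[p,q]\cap\BB(G,M,J)\mid (p,q)\in R\}$, stored by endpoints\;
  \If{$\F\ne\emptyset$ and $\F$ is dismantling for $\BB(G,M,J)$}{
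    add $J_\F$ to $\mathcal{J}$\;
  }
}
\Return the inclusion-maximal members of $\mathcal{J}$\;
\caption{Maximal Closed Subrelations}
\label{alg:max}
\end{algorithm}

\begin{theorem}
\label{thm:algo}
Let $\K=(G,M,I)$ be a finite context, with $c$ and $w$ as above.
\begin{enumerate}
\item[\rm(a)] $\BB(\K)$, and each of its complete sublattices, has at most $c^2(2^{w^2}-1)$ maximal complete sublattices.
\item[\rm(b)] The corresponding closed subrelations can be computed from $\K$ (and the closed subrelation of the given sublattice) in time $2^{O(w^2)}(|G|+|M|)^{O(1)}$.
\item[\rm(c)] All closed subrelations of $\K$ can be listed without repetition, with the same bound on the delay between two outputs.
\end{enumerate}
\end{theorem}
\begin{proof}
By duality assume that $w=r$.
Let $T$ be a maximal complete sublattice of a complete sublattice $U=\BB(G,M,J)$.
By Corollary~\ref{cor:max} and Lemma~\ref{lem:code}, $T$ is determined by $i,k\in\{1,\dots,c\}$ and a nonempty $Z\subseteq P_i\times P_k$.
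This proves (a).

For this choice of $i$, $k$ and $Z$, Algorithm~\ref{alg:max} forms the family $\F_{ik}$, which is dismantling for $U$ by Theorem~\ref{thm:main}.
By Theorem~\ref{thm:context} it records the closed subrelation of $T$.
By the same theorem, every recorded relation is a proper closed subrelation of $J$.
So the output is correct.
Each pass through the loop takes polynomial time, and there are at most $c^2 2^{w^2}$ passes.
Comparing all pairs of recorded relations stays within the bound in (b).

For (c) we use reverse search~\cite{af}.
Order the subsets of $I$ lexicographically.
To a closed subrelation $J$ assign the path $I=J_0\supsetneq\dots\supsetneq J_\ell=J$, where $J_{j+1}$ is the first maximal closed subrelation of $J_j$ that contains $J$.
A relation containing $J_j$ also contains $J$, so $J_0,\dots,J_j$ is the path assigned to $J_j$.
Hence the paths form a rooted tree of depth at most $|I|$ on the set of all closed subrelations.
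The children of $J$ are those maximal closed subrelations of $J$ whose path passes through $J$.
Each candidate is tested with at most $|I|$ calls of Algorithm~\ref{alg:max}.
A depth-first traversal computes the children of at most $|I|+1$ nodes between two outputs. \qed
\end{proof}

If $\BB(\K)$ is lower bounded or upper bounded, then $w=1$, and the time in (b) and the delay in (c) are polynomial.
In general the quadratic exponent is necessary, already because of the size of the output.

\begin{proposition}
\label{prop:many}
For every $n\ge1$ there is a context with $3n+3$ objects and $6n+5$ attributes that has at least $2^{n^2}$ maximal closed subrelations.
Since $c,w\le 3n+3$, the exponents in Theorem~\ref{thm:algo}(a) and (b) cannot be replaced by $o(w^2)$.
\end{proposition}
\begin{proof}
Write $[n]=\{1,\dots,n\}$.
Let $A=[n]\times\{0,1\}$ and $N=\{b_1,\dots,b_n,\varepsilon\}$, and let $G$ be the disjoint union of $A$, $N$ and $\{\delta,\eta\}$.
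For $Y\subsetneq[n]$ put $H_Y=\{\delta\}\cup N\cup(Y\times\{0,1\})$.
The system
\[
 L=\{X\subseteq G\mid \delta\notin X\text{ or }X\cap N=\emptyset\}\ \cup\ \{H_Y\mid Y\subsetneq[n]\}\ \cup\ \{G\}
\]
is closed under intersection and contains all singletons.
Its members are exactly the intersections of the following $6n+5$ sets:
\begin{itemize}
\item $G\setminus\{\delta,x\}$ for $x\in G$,
\item $G\setminus N$, and $G\setminus(N\cup\{x\})$ for $x\in A\cup\{\eta\}$,
\item $H_{[n]\setminus\{a\}}$ for $a\in[n]$.
\end{itemize}
Taking these sets as attributes and $\in$ as incidence, we obtain a context whose lattice of extents is $L$.

For a map $\varphi\colon[n]\times[n]\to\{0,1\}$ and $\ell\in[n]$ let
\[
 t^\varphi_\ell=\{b_\ell\}\cup\{(a,\varphi(a,\ell))\mid a\in[n]\}.
\]
Let $T_\varphi$ consist of the sets $X\in L$ that satisfy the implications
\[
 \varepsilon\in X\Rightarrow\eta\in X,
 \qquad
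 b_\ell\in X\Rightarrow t^\varphi_\ell\subseteq X\quad(\ell\in[n]).
\]
Then $T_\varphi$ contains $\emptyset$ and $G$, is closed under intersection, and misses $\{\varepsilon\}$.

Let $X,X'\in T_\varphi$.
The union $X\cup X'$ satisfies the implications, so it belongs to $T_\varphi$ if it belongs to $L$.
Otherwise it contains $\delta$ and meets $N$.
By the implications it then contains $\eta$ or meets every set $\{a\}\times\{0,1\}$.
So it lies in no $H_Y$, and $X\vee X'=G$.
Thus $T_\varphi$ is a proper complete sublattice.
It contains $\{\varepsilon,\eta\}$, all $t^\varphi_\ell$, and all singletons $\{x\}$ with $x\notin N$.

Now let $\varphi(a,\ell)\ne\psi(a,\ell)$, and consider the sublattice generated by $T_\varphi\cup T_\psi$.
The set $X=t^\varphi_\ell\cap t^\psi_\ell$ contains $b_\ell$ and misses $\{a\}\times\{0,1\}$.
Hence $X\vee\{\delta\}=H_Y$ for some $Y$.
We successively obtain
\[
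 H_Y\cap\{\varepsilon,\eta\}=\{\varepsilon\},\qquad
 \{\varepsilon\}\vee\{\delta\}=H_\emptyset,\qquad
 H_\emptyset\cap t^\varphi_j=\{b_j\}\quad(j\in[n]).
\]
So all singletons are generated, and with them all of $L$.
Therefore no maximal complete sublattice contains two of the $2^{n^2}$ sublattices $T_\varphi$, while each $T_\varphi$ is contained in one. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Dismantling by single intervals reaches only some sublattices of a finite lattice.
We have shown that dismantling by families reaches all of them, and that the families can still be recognized and removed in the formal context.
The strong components of the arrow graph fix an order for the steps and give the sharp bound $rs$ on the number of intervals in each step.
They also bound the number of maximal closed subrelations and the time needed to find them, with an exponent that is optimal up to a constant factor.
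Proposition~\ref{prop:many} concerns the size of the output and says nothing about delay.
We leave open whether the maximal closed subrelations of an arbitrary finite context can be listed with polynomial delay.

\begin{thebibliography}{99}

\bibitem{afns}
Adams, M.E., Freese, R., Nation, J.B., Schmid, J.:
Maximal sublattices and Frattini sublattices of bounded lattices.
J. Austral. Math. Soc. Ser. A \textbf{63}, 110--127 (1997)

\bibitem{amsz}
Adaricheva, K., Mata, A., Silberger, S., Zamojska-Dzienio, A.:
Conjecture on maximal sublattices of finite semidistributive lattices and beyond.
Discrete Math. Theor. Comput. Sci. \textbf{28}(2), \#32 (2026). arXiv:2507.22682

\bibitem{af}
Avis, D., Fukuda, K.:
Reverse search for enumeration.
Discrete Appl. Math. \textbf{65}, 21--46 (1996)

\bibitem{ckt}
Chen, C.C., Koh, K.M., Tan, S.K.:
Frattini sublattices of distributive lattices.
Algebra Universalis \textbf{3}, 294--303 (1973)

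\bibitem{day}
Day, A.:
Characterizations of finite lattices that are bounded-homomorphic images or sublattices of free lattices.
Canad. J. Math. \textbf{31}, 69--78 (1979)

\bibitem{fk}
Felde, M., Koyda, M.:
Interval-dismantling for lattices.
arXiv:2208.01479 (2022)

\bibitem{fjn}
Freese, R., Je\v{z}ek, J., Nation, J.B.:
Free Lattices.
American Mathematical Society (1995)

\bibitem{fca}
Ganter, B., Wille, R.:
Formal Concept Analysis: Mathematical Foundations.
Springer (1999)

\bibitem{kk}
Kauer, M., Krupka, M.:
Subset-generated complete sublattices as concept lattices.
In: Proc. CLA 2015. CEUR Workshop Proceedings, vol.~1466 (2015)

\bibitem{kelly}
Kelly, D., Rival, I.:
Crowns, fences, and dismantlable lattices.
Canad. J. Math. \textbf{26}, 1257--1271 (1974)

\bibitem{ks}
Koyda, M., Stumme, G.:
Boolean substructures in formal concept analysis.
In: Proc. ICFCA 2021. Springer (2021). arXiv:2104.07159

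\bibitem{rival1}
Rival, I.:
Maximal sublattices of finite distributive lattices.
Proc. Amer. Math. Soc. \textbf{37}, 417--420 (1973)

\bibitem{rival2}
Rival, I.:
Maximal sublattices of finite distributive lattices. II.
Proc. Amer. Math. Soc. \textbf{44}, 263--268 (1974)

\bibitem{wille}
Wille, R.:
Bedeutungen von Begriffsverb\"anden.
In: Beitr\"age zur Begriffsanalyse, pp. 161--211. B.I.-Wissenschaftsverlag (1987)

\end{thebibliography}
\end{document}
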